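# A REMARK ON TWO THEOREMS OF LANGENBACH CONCERNING THE METHOD OF LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langenbach's convergence and solvability theorems for strongly monotone equations are derived from one estimate. For his main theorem, the convergence of sequences whose residuals tend to zero, I have not found a simpler proof; the argument below is his own, condensed. The solvability of the least-squares system receives a shorter proof when the residual is continuous on the trial space, as his proof takes for granted. It is also proved without this continuity when the energy space is dense in the ambient space. Examples show that these restrictions cannot simply be omitted.

**1.** Let $H_1\subset H$ be real Hilbert spaces with norms $\|\cdot\|_1$ and $\|\cdot\|$, and let $(\cdot,\cdot)$ be the scalar product of $H$. We consider the equation

$$Pu=f,\tag{1.1}$$

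where $f\in H$ and $P$ maps a dense linear subset $D$ of $H_1$ into $H$. Put $\rho(u)=\|Pu-f\|$. Given $\varphi_1,\varphi_2,\ldots\in D$, the method of least squares minimizes $\rho$ on the span $V_n$ of the first $n$ of them. Its linear theory is set out by Mikhlin ⁽¹⁾. Langenbach ⁽²⁾ treated nonlinear operators satisfying, with positive constants $\gamma$ and $K$,

$$(Pu-Pv,\,u-v)\ge\gamma^2\|u-v\|_1^2,\qquad u,v\in D,\tag{B}$$

$$\|u\|\le K\|u\|_1,\qquad u\in D.\tag{C}$$

His condition (A) says that $P(D)$ is dense in $H$ and that the $\varphi_k$ form a basis of $H_1$. His main theorem asserts the convergence of a sequence $u_n\in V_n$ with $\rho(u_n)\to0$. The following statement contains that theorem, its footnote, and the error estimate that accompanies it.

**Theorem 1** (Langenbach). *Assume (B) and (C). Every sequence $u_n\in D$ with $\rho(u_n)\to0$ converges in $H_1$, and its limit $u^*$ satisfies*

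$$\|u_n-u^*\|_1\le K\gamma^{-2}\rho(u_n).\tag{1.2}$$

*The limit does not depend on the sequence, and it is the solution of (1.1) if one exists. If (B) is assumed only for $\|Pu-Pv\|\le\delta$, with some $\delta>0$, the same conclusions hold, with (1.2) valid for large $n$.*

**Proof.** By (B), Schwarz's inequality and (C),

$$\gamma^2\|u-v\|_1^2\le(Pu-Pv,\,u-v)\le K\bigl(\rho(u)+\rho(v)\bigr)\|u-v\|_1.\tag{1.3}$$

Taking $u=u_n$, $v=u_m$ shows that $(u_n)$ is a Cauchy sequence in $H_1$, and letting $m\to\infty$ gives (1.2). If also $\rho(v_n)\to0$, then (1.3) gives $\|u_n-v_n\|_1\to0$; this includes the constant sequence at a solution. Under the weaker form of (B), inequality (1.3) still holds whenever $\rho(u)+\rho(v)\le\delta$, which suffices. ∎

This is the argument of ⁽²⁾ in one display, and I do not claim that it is simpler. There is little to remove, since (1.2) itself contains Schwarz's inequality. Indeed, let $D=H_1=H$ and $(x,y)>0$. Put

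$$\gamma^2=\frac{(x,y)}{\|x\|^2},\qquad w=y-\gamma^2x,\qquad Pu=\gamma^2u+\frac{(u,x)w-(u,w)x}{\|x\|^2}.$$

Then (B) holds and $Px=y$. For $f=y$ and the sequence $0,x,x,\ldots$, estimate (1.2) with $n=1$, $K=1$ reads $(x,y)\le\|x\|\,\|y\|$. This observation is not a proof that no simpler argument exists.

In ⁽²⁾ the existence of a sequence $u_n\in V_n$ with $\rho(u_n)\to0$ is inferred from (A), and in ⁽³⁾ the theorem is quoted as a statement about the minimizers of $\rho$ on $V_n$. Example 1 shows that (A), (B), (C) guarantee neither the existence of such a sequence nor the convergence of the minimizers. The hypothesis $\rho(u_n)\to0$ must therefore be retained.

We pass to the second theorem of ⁽²⁾. Suppose that $P$ has at each $u\in D$ a linear Gâteaux differential $P'(u)h=\lim_{t\to0}t^{-1}[P(u+th)-Pu]$, $h\in D$, the limit being taken in $H$. The least-squares system is

$$(P'(u)\varphi_k,\,Pu-f)=0,\qquad k=1,\dots,n,\qquad u\in V_n.\tag{1.4}$$

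**Theorem 2.** *Assume (B), (C) and the existence of a linear Gâteaux differential. Suppose also that either*

*(a) $\rho$ is continuous on $V_n$, or*

*(b) $H_1$ is dense in $H$.*

*Then $\rho$ attains its minimum on $V_n$, and every minimizer solves (1.4).*

**Proof.** The sets $S_r=\{u\in V_n:\rho(u)\le r\}$ are bounded, by (1.3). In case (a) they are also closed, hence compact. The nonempty ones are nested and so have a common point, which minimizes $\rho$. At any minimizer $u$ the derivative of $\rho(u+t\varphi_k)^2$ vanishes at $t=0$, and this is (1.4).

In case (b) it remains only to check that $S_r$ is closed. Let $u_j\in S_r$ tend to $u$ in $V_n$. For $h\in D$, $t>0$ and $v=u-th$, condition (B) gives

$$(Pv-f,\,u_j-v)\le(Pu_j-f,\,u_j-v)\le r\|u_j-v\|.$$

Let $j\to\infty$, divide by $t$, and let $t\to0$. Since $P$ is continuous on lines, we obtain $(Pu-f,h)\le r\|h\|$ for all $h\in D$. By (b) and (C), $D$ is dense in $H$. Hence $\rho(u)\le r$. ∎

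Case (a) covers what is actually proved in ⁽²⁾. The first paragraph above is the usual Weierstrass argument. Compared with ⁽²⁾, it dispenses with the orthonormality of the $\varphi_k$, the tacit normalization $P0=0$, and the separate estimate of the functional on a large sphere.

The continuity in (a) is asserted in ⁽²⁾ without proof, and it does not follow from the hypotheses there (Example 3). Case (b) closes this gap in the usual setting of boundary-value problems. If neither (a) nor (b) is assumed, system (1.4) may have no solution (Example 2).

The substitution $v=u-th$ is Minty's device ⁽⁴⁾. The closedness it yields is a standard property of monotone operators; the closest results are those of Kato ⁽⁵⁾ and Browder ⁽⁶⁾ on demicontinuity. The recovery of the residual from the quotients $(Pv-f,u-v)/\|u-v\|$ is studied in general in ⁽⁷⁾. None of these results is needed for the proof above.

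**2. Examples.** *Example 1.* Let $H=\mathbb R\oplus L_2(0,1)$ and $H_1=\mathbb R\oplus\mathring W_2^1(0,1)$, with $\|(x,z)\|_1^2=x^2+\|z'\|_{L_2}^2$. On the set $D$ of pairs $(x,z)\in H_1$ with $z\in W_2^2(0,1)$, put

$$P(x,z)=(x,\,-z''+\cos x-1),\qquad f=(0,-2).$$

Then $P0=0$, $P(D)=H$, and (1.1) has the solution $x=0$, $z(t)=t^2-t$. Condition (C) holds with $K=1$. Writing $\Delta$ for the difference between values at two points, we have

$$(\Delta P,\Delta u)\ge(\Delta x)^2+\|\Delta z'\|_{L_2}^2-|\Delta x|\,\|\Delta z'\|_{L_2}\ge\tfrac12\|\Delta u\|_1^2,$$

which is (B). Take $\varphi_1=(1,0)$ and $\varphi_{k+1}=(0,\psi_k)$, where the $\psi_k\in C_0^\infty(0,1)$ form an orthonormal basis of $\mathring W_2^1$. Then (A) holds.

On $V_n$ the function $z''$ has mean zero, so

$$\rho(x,z)^2=G(x)+\|z''\|_{L_2}^2,\qquad G(x)=x^2+(1+\cos x)^2.$$

The function $G$ is even, positive and coercive, and $G(\pi/2)<G(0)$. It therefore attains a positive minimum at points $\pm x_0\ne0$. Consequently no sequence $u_n\in V_n$ has residuals tending to zero. Moreover, $((-1)^nx_0,\,0)$ is a divergent sequence of least-squares approximations.

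The obstruction is familiar from the linear theory ⁽¹⁾, which requires completeness of the images $P\varphi_k$. Orthogonality of $z''$ to constants is also used in ⁽⁸⁾, to produce a spurious critical point for a Neumann problem.

*Example 2.* Put $p(x)=x^2/(1+x^2)$ and $s=y-p(x)$, and let

$$T=\{(x,y):\ x\ge0,\ |s|\le p(x)/2\}.$$

Near the origin, each line through the origin meets the closed set $T$ at that point only. This is the classical device for constructing discontinuous functions with a Gâteaux differential.

Choose a smooth $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$, $\tau\beta'(\tau)\le0$, and $\beta(\tau)=0$ for $|\tau|\ge\frac12$. Define

$$F=4+(x-1)^2+s^2-w,\qquad w=\begin{cases}2e^{-x}\beta\bigl(s/p(x)\bigr),&x>0,\\0,&x\le0.\end{cases}$$

The function $w$ is smooth away from the origin and vanishes near the origin on each line through it. Thus $F$ has a linear Gâteaux differential everywhere.

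This differential never vanishes. Indeed, $sF_y\ge2s^2$, so a critical point must have $s=0$. On that curve,

$$F_x=2(x-1)<0\quad(x\le0),\qquad F_x=2(x-1+e^{-x})>0\quad(x>0).$$

Since $x^2\le2(x-1)^2+2$, $y^2\le2s^2+2$ and $w\le2$, we have $F-\frac14(x^2+y^2)\ge1$. Let $q$ be the positive square root of this difference. Take $H=\mathbb R^3$, $D=H_1=\mathbb R^2\times\{0\}$ with the Euclidean norm, and

$$P(x,y,0)=(x/2,\,y/2,\,q(x,y)),\qquad f=0.$$

Then $P$ has a linear Gâteaux differential, and (B), (C) hold with $\gamma^2=\frac12$, $K=1$. Let $\varphi_1,\varphi_2$ be the first two coordinate vectors. Since $\rho^2=F$, system (1.4) with $n=2$ says that $F_x=F_y=0$, and so it has no solution.

Adding condition (A) would not help. Adjoin a summand $\ell_2$ to both spaces, admit finitely supported $z\in\ell_2$ to $D$, and put $P(x,y,0,z)=(x/2,\,y/2,\,q+\sum z_k,\,z)$. The range is now dense, because finitely supported sequences with any prescribed sum are dense in $\ell_2$. Conditions (B), (C) and the system on $V_2$ are unchanged.

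*Example 3.* The points $a_k=(1/k,\,p(1/k))$, $k\ge1$, are interior to $T$. Surround them by disjoint closed discs in the interior of $T$, with radii tending to zero. Let $q_k$ be a smooth function supported in the $k$th disc, with $q_k(a_k)=1$ and Lipschitz constant $L_k$.

Take $H=H_1=\mathbb R^2\oplus\ell_2$ with the coordinate basis, and let $D$ consist of the pairs $(a,z)$ with $z$ finitely supported. Put

$$P(a,z)=\bigl(a,\ (q_k(a)+\lambda_kz_k)_{k\ge1}\bigr),\qquad\lambda_k=1+2^kL_k^2,\qquad f=0.$$

The map $a\mapsto(q_k(a))_{k\ge1}$ is smooth away from the origin and vanishes near the origin on each line through it. Hence $P$ has a linear Gâteaux differential. Summing the inequalities

$$|\Delta q_k\,\Delta z_k|\le2^{-k-2}|\Delta a|^2+2^kL_k^2(\Delta z_k)^2$$

gives (B) with $\gamma^2=\frac34$. Conditions (C) and (b) are evident, and (A) holds because $P(D)=D$.

Nevertheless $\rho(0,0)=0$, while $\rho(a_k,0)\ge1$ and $a_k\to0$. The residual is therefore discontinuous on $V_2$. Case (b) of Theorem 2 applies to this operator, whereas the continuity argument of ⁽²⁾ does not.
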